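\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\numberwithin{equation}{section}
\newtheorem{rem}{Remark}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\prob}{\mathbb P}
\newcommand{\esp}{\mathbb E}
\newcommand{\LL}{\mathbb L}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{{\rm d}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\begin{center}
{\Large\textbf{\textsf{Cox Process Learning\\ with an Arbitrary Baseline Intensity}}}
\medskip

Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We study the classification of Cox process trajectories driven by an observed covariate process, independent of the label, when only the ratio of the two class intensities is modelled. The baseline intensity is any measurable function bounded above and away from zero. For proportional intensities and \emph{every} covariate law, treated as known, we determine the minimax excess risk up to constant factors that do not depend on that law. It is a variational quantity $\rho_n$ which measures how well the covariate paths average out bounded functions. For $d$ independent symmetric binary Markov covariates, it follows that a fixed accuracy requires a sample size only polynomial in $d$. For covariates in $[0,1]^d$ with densities bounded above and below, a $\beta$-H\"older log-ratio gives the exact order $\rho_n+n^{-\beta/(2\beta+d+1)}$. Under further moment and smoothing conditions of index $H$, met by reflected fractional Brownian motion and by elliptic diffusions on the torus with H\"older coefficients, $\rho_n$ is of order $n^{-1/(2+2Hd)}$. In that case a piecewise polynomial least squares classifier of large enough degree attains the minimax rate without knowing $\beta$, $H$ or the covariate law.
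\end{abstract}

\section{Introduction}
\subsection{Functional classification and the baseline intensity}

A patient is followed over a period of time. We record a covariate process $Z$ and the counting process $X$ of visits to hospital, and we wish to predict a label $Y\in\{-1,1\}$. In the model of \citet{BCP15}, $Z$ is independent of $Y$, and visits occur with intensity $\lambda_+(t,Z_t)$ or $\lambda_-(t,Z_t)$ according to the label. These authors show that the Bayes rule compares with a threshold the statistic
\begin{equation}\label{xi}
\int \ln\frac{\lambda_+}{\lambda_-}(t,Z_t)\,\dd X_t+\int(\lambda_--\lambda_+)(t,Z_t)\,\dd t .
\end{equation}
When both integrands lie in a Sobolev-type ellipsoid of index $\beta$, their penalized logistic classifier has excess risk ${\rm O}((\ln n/n)^{\beta/(2\beta+16)})$ for $n$ training trajectories. Their wider aim was to let the theory of stochastic processes show what can be gained from the functional nature of the data.
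\medskip

The two terms of \eqref{xi} are of different kinds. The first involves the covariate at finitely many instants, and the intensities only through their ratio. The second involves the whole path, and it depends on the baseline $\lambda_-$. Even when $\lambda_+=2\lambda_-$, one cannot say that a new patient has made many visits without knowing how many to expect along that patient's path. In event history analysis it is customary to model the ratio and to leave the baseline unspecified. We ask whether classification is possible under this convention, and at what rate.
\medskip

If $Z$ is constant in time and has a continuous distribution, the second term is an arbitrary regression function and no uniform rate exists. If $Z$ moves at random, integration along the path erases the fine oscillations of the baseline. This effect is known in analysis as regularization by noise \citep{Da07,CaGu16} and, for straight paths, as velocity averaging \citep{GLPS88}. That irregular paths can speed up estimation goes back at least to \citet{CaLe86}. Our main result gives the exact order of the resulting classification risk, for any covariate process on any state space.
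\medskip

Earlier work does not cover this situation. \citet{CFLM17} and \citet{PPR23} prove the consistency of classifiers for point processes without covariates. The rates for covariate-driven intensities in \citet{CGG11}, \citet{DoGi25} and \citet{YaTe26} rely on the regularity of the whole intensity. Likewise, the rates for the classification of Gaussian and diffusion paths in \citet{GGM20}, \citet{El25} and \citet{MeRe26} concern regular drifts. For general functional data under metric entropy conditions, the optimal rates are only logarithmic \citep{Me16}. We know of no previous rate, upper or lower, for Cox process classification with a merely measurable baseline.

\subsection{Model and classification strategy}

Let $\mathcal S$ be a measurable space and $Z=(Z_t)_{t\in[0,1]}$ an $\mathcal S$-valued process. We view $Z$ as a random element, with law $P_Z$, of a path space $\mathcal Z$ on which $(t,z)\mapsto z_t$ is jointly measurable. Set $\mathcal E=[0,1]\times\mathcal S$ and $W_t=(t,Z_t)$. For a scalar or vector function $f$ on $\mathcal E$, let
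$$Kf(z)=\int_0^1 f(t,z_t)\,\dd t .$$
The mean occupation measure is the probability $\mu$ on $\mathcal E$ defined by $\int f\dd\mu=\esp Kf(Z)$. We write $\|\cdot\|$ for the norm of $\LL^2(\mu)$, $|\cdot|$ for Euclidean norms, and $\preceq$ for the usual order on symmetric matrices. By Jensen's inequality, $K$ is a contraction from $\LL^2(\mu)$ to $\LL^2(P_Z)$. All functions are understood to be measurable.
\medskip

The label $Y$ is independent of $Z$, with $\prob(Y=\pm1)=p_\pm$. Given $(Y,Z)$, the process $X$ is Poisson on $[0,1]$ with intensity $\lambda_Y(W_t)$. Its total number of jumps is $N$. Fix a constant $D\ge4$. For a class $\Theta$ of functions on $\mathcal E$, the model $\mathcal P(\Theta)$ consists of all $(p_\pm,\lambda_\pm)$ such that
$$p_\pm\ge \frac1D,\qquad \frac1D\le\lambda_\pm\le D,\qquad \vartheta:=\ln\frac{\lambda_+}{\lambda_-}\in\Theta .$$
Nothing else is required of $\lambda_-$. The class of constant functions, which corresponds to proportional intensities, is denoted by $\Theta_0$.
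\medskip

A classifier $g_n(X,Z)\in\{-1,1\}$ is built from a sample $\mathcal D_n$ of $n$ independent copies $(X_i,Z_i,Y_i)$ of $(X,Z,Y)$. Its probability of error is $L(g_n)=\prob(g_n(X,Z)\ne Y\,|\,\mathcal D_n)$, and $L^\star$ is the Bayes risk. Our object is the minimax excess risk
$$R_n(\Theta)=\inf_{g_n}\sup_{\mathcal P(\Theta)}\big(\esp L(g_n)-L^\star\big).$$
Here $P_Z$ is fixed, so $g_n$ may depend on it. This is the situation when the covariate is a stimulus or a treatment randomized by the experimenter. An unknown $P_Z$ is treated in Proposition~\ref{unknown} and Theorem~\ref{adaptive}.
\medskip

Let $\nu$ be the product of the law of the unit Poisson process and $P_Z$. The measure $\prob((X,Z)\in\cdot\,,Y=y)$ has $\nu$-density
\begin{equation}\label{density}
q_y(x,z)=p_y\exp\Big(1-K\lambda_y(z)+\int_0^1\ln\lambda_y(t,z_t)\,\dd x_t\Big).
\end{equation}
With $a=\ln(p_+/p_-)$, the Bayes rule is therefore the sign of
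$$f^\star(x,z)=a+K\lambda_-(z)-K\lambda_+(z)+\int_0^1\vartheta(t,z_t)\,\dd x_t .$$
We estimate these terms separately. As in case-control studies of point patterns \citep{DiRo94}, the baseline cancels from
$$\pi=\frac{p_+\lambda_+}{\bar\lambda}=\frac1{1+e^{-a-\vartheta}},\qquad\mbox{where }\bar\lambda=p_+\lambda_++p_-\lambda_- .$$
Let $\hat p_y$ be the larger of $1/D$ and the frequency of label $y$, and let $\hat a=\ln(\hat p_+/\hat p_-)$. Given estimates $\hat\Lambda_\pm$ of $K\lambda_\pm$, and an estimate $\hat\pi$ of $\pi$ truncated to $[D^{-3},1-D^{-3}]$, we classify by the sign of
\begin{equation}\label{score}
\hat f(x,z)=\hat a+\hat\Lambda_-(z)-\hat\Lambda_+(z)+\int_0^1\Big(\ln\frac{\hat\pi}{1-\hat\pi}(t,z_t)-\hat a\Big)\dd x_t .
\end{equation}
The difficulty is to estimate $K\lambda_\pm$, since $\lambda_\pm$ itself cannot be estimated uniformly over the model.

\begin{rem}
\citet{BCP15} stop each trajectory after a prescribed number of jumps, in order to work with bounded variables. Our results concern unstopped trajectories.
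\end{rem}

The results are stated in Section~2 and proved in Section~3. The Appendix collects Gaussian inequalities, a selection lemma and the verification of the examples.

\section{Results}

Call a function $u:\mathcal E\to\R^m$, with $m\ge1$ arbitrary, \emph{$n$-admissible} if
$$|u|\le1\quad\mbox{everywhere}\qquad\mbox{and}\qquad\int uu^\top\dd\mu\preceq\frac1n\,I .$$
The \emph{persistence index} of the covariate process is
$$\rho_n=\sup\left\{\esp\left|\int_0^1u(t,Z_t)\,\dd t\right|:\ u\mbox{ is $n$-admissible}\right\}.$$
An admissible map sends space-time into the unit ball and gives little weight to any single direction. The index is the largest mean length of its average along one path. Taking $u\equiv n^{-1/2}$ shows that $n^{-1/2}\le\rho_n\le1$. For a finite partition of $\mathcal E$ into cells $Q$ with $\mu(Q)\le1/n$, the map $u=(\one_Q)_Q$ is admissible, so
\begin{equation}\label{partition}
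\rho_n\ge\esp\Big(\sum_Q\big(K\one_Q(Z)\big)^2\Big)^{1/2}.
\end{equation}
Here $K\one_Q(Z)$ is the time the path spends in $Q$.
\medskip

Let $\mathcal N(\e,\Theta)$ be the $\e$-covering number of $\Theta$ in $\LL^2(\mu)$, and set
$$\e_n(\Theta)=\inf_{\e>0}\Big\{\e+\sqrt{\ln\mathcal N(\e,\Theta)/n}\Big\}.$$

\begin{theo}\label{main}
There are an absolute constant $c>0$ and a constant $C$ depending only on $D$ such that, for every state space, every law $P_Z$ and every $n\ge1$,
$$c\,\rho_n\le R_n(\Theta_0)\le C\rho_n .$$
More generally, for every class $\Theta$ containing the constant function $\ln2$,
$$c\,\rho_n\le R_n(\Theta)\le C\big(\rho_n+\e_n(\Theta)\big).$$
\end{theo}

The theorem requires no Markov property, mixing condition or topology, and it loses no logarithmic factor. The upper bound uses an estimate of $p_yK\lambda_y$ that is linear in the observed jumps. The near optimality of linear estimates over cubes was established by \citet{DLM90} for coordinatewise quadratic loss. \citet{JuNe18} treat general linear images by semidefinite duality and Gaussian priors, an approach that underlies ours. Their bounds lose a factor that grows logarithmically with the number of constraints, and that number is infinite here. We avoid this loss by passing the Gaussian prior through a sine. The higher order terms this creates are tensor powers of $u$, and they are again admissible. The use of the sine and of tensor powers is inspired by the proof of Grothendieck's inequality in \citet{Kr79}.
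\medskip

A first consequence is a criterion for learnability.

\begin{pro}\label{compact}
One has $R_n(\Theta_0)\to0$ if and only if $\{Kf:|f|\le1\}$ is relatively compact in $\LL^1(P_Z)$.
\end{pro}

The criterion fails if some real component of $Z$ is constant in time and has no atoms. Indeed, cutting that component at its quantiles in \eqref{partition} gives $\rho_n=1$. With such covariates, an assumption on the baseline cannot be avoided.
\medskip

Next, let $\mathcal H(\beta,M)$ be the H\"older ball of functions on $[0,1]^{d+1}$ whose derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $M$, those of top order being $(\beta+1-\lceil\beta\rceil)$-H\"older with constant $M$.

\begin{theo}\label{holder}
Let $\mathcal S=[0,1]^d$, and assume that each $Z_t$ has a Lebesgue density with values in $[1/D,D]$. For $\beta>0$ and $M\ge1$, there are positive constants $c,C$ depending only on $(d,D,\beta,M)$ such that, for all $n\ge1$,
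$$c\Big(\rho_n+n^{-\frac{\beta}{2\beta+d+1}}\Big)\le R_n\big(\mathcal H(\beta,M)\big)\le C\Big(\rho_n+n^{-\frac{\beta}{2\beta+d+1}}\Big).$$
\end{theo}

The second term is the rate of ordinary classification in dimension $d+1$ \citep{Ya99}. The proof shows that it is incurred even if the baseline is known to equal~1. Thus the dynamics of the covariate affect the order of the risk only through $\rho_n$.
\medskip

We now compute $\rho_n$ for a high-dimensional covariate. Set $V_k=\sum_{j\le k}\binom dj$.

\begin{pro}\label{cube}
Let the $d$ coordinates of $Z$ be independent stationary Markov processes on $\{-1,1\}$, each changing sign at rate $1/2$. Let $k_n$ be the smallest integer $k\ge1$ with $kV_k\ge n$. Then, for all $n$ and $d$,
$$\frac1{e\sqrt{k_n}}\le\rho_n\le\frac2{\sqrt{k_n}} .$$
\end{pro}

By Theorem~\ref{main}, $R_n(\Theta_0)\le\e$ as soon as $n\ge k(d+1)^k$ with $k=\lceil C/\e^2\rceil$. Conversely, $R_n(\Theta_0)\le\e$ forces $n>\binom dk$ for all $1\le k<c/\e^2$. For small fixed $\e$, the sample size needed is thus polynomial in $d$, with degree of order $\e^{-2}$, although the baseline is an arbitrary function of time and of $d$ bits. If the coordinates are frozen at their initial values, a rescaling of \eqref{partition} gives $\rho_n\ge\min(1,\sqrt{2^d/n})$, so the sample size must be of order at least $2^d$. The upper bound is related to the low-degree approximation of noise-stable Boolean functions \citep{KOS04}. Here the stability comes from the covariate, and none is assumed of the function.
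\medskip

We turn to an unknown covariate law. Without some structure, the rate $\rho_n$ is then out of reach.

\begin{pro}\label{unknown}
Let $\mathcal S=\mathbb N$. There is an absolute constant $c>0$ with the following property. For every $n$ and every classifier $g_n$ that does not depend on $P_Z$, there are a law $P_Z$ with $\rho_n\le3/\sqrt n$ and an element of $\mathcal P(\Theta_0)$ for which $\esp L(g_n)-L^\star\ge c$.
\end{pro}

The next assumption supplies enough structure. It involves only the laws of the pairs $(Z_t,Z_s)$. We write ${\rm dist}$ for the supremum distance modulo 1, which is at most the Euclidean distance.
\medskip

\noindent\textbf{Assumption A.} One has $\mathcal S=[0,1]^d$, and there are $H\in(0,1]$, an integer $r\ge0$ and constants $A_0,\delta>0$ such that:
\begin{itemize}
\item[$(i)$] each $Z_t$ has a Lebesgue density with values in $[1/D,D]$;
\item[$(ii)$] $\esp\,{\rm dist}(Z_t,Z_s)\le A_0|t-s|^H$ for all $t,s$;
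\item[$(iii)$] for all $t_0\ge0$, $h>0$ and $s\in[t_0+2h,1]$, every cube $B\subset\mathcal S$ of side at most $h^H$ and every $f:\mathcal S\to[-1,1]$, there is a polynomial $P$ of degree at most $r$ such that, for all $t\in[t_0,t_0+h]$,
$$\big|\esp[f(Z_s)\,|\,Z_t]-P(t,Z_t)\big|\le A_0\Big(\frac h{s-t_0}\Big)^{1+\delta}\quad\mbox{a.s.\ on }\{Z_t\in B\}.$$
\end{itemize}

Appendix~\ref{examples} verifies Assumption~A for reflected fractional Brownian motion of index $H$ with a uniform start, provided $(r+1)H>1$. The case $H=1$ is linear motion with a random velocity. It also treats periodic elliptic diffusions with H\"older coefficients, for which $H=1/2$ and $r\ge2$.
\medskip

The following classifier uses only $D$ and $r$. Split the sample into two halves, and let $P'$ denote the average over the first $n'=\lfloor n/2\rfloor$ observations. For $h,b\in\{1,\frac12,\frac14,\dots\}\cap[\frac1n,1]$, divide $\mathcal E$ into boxes $Q$ of length $h$ in time and side $b$ in space. Let the vector $\varphi_Q$ list a Lebesgue-orthonormal basis of the polynomials of degree at most $r$ on $Q$, extended by zero. For a symmetric matrix $G$, set $G^\dagger=G^{-1}$ if $G\succeq I/(2D^2)$, and $G^\dagger=0$ otherwise. Define
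\begin{align*}
\hat\lambda_y^{h,b}&=\sum_Q\varphi_Q^\top\Big(P'\Big[\one_{[Y=y]}\int\varphi_Q\varphi_Q^\top(W_t)\dd t\Big]\Big)^\dagger P'\Big[\one_{[Y=y]}\int\varphi_Q(W_t)\dd X_t\Big],\\
\hat\pi^{b}&=\sum_Q\varphi_Q^\top\Big(P'\Big[\int\varphi_Q\varphi_Q^\top(W_t)\dd X_t\Big]\Big)^\dagger P'\Big[\one_{[Y=1]}\int\varphi_Q(W_t)\dd X_t\Big],
\end{align*}
with $h=b$ in the second line. Choose $\hat\Lambda_y$ among the functions $K\hat\lambda_y^{h,b}$ truncated to $[0,D]$, and $\hat\pi$ among the functions $\hat\pi^b$ truncated to $[0,1]$, by minimizing the respective averages over the second half of
\begin{equation}\label{contrasts}
\one_{[Y=y]}\big(N-\hat\Lambda_y(Z)\big)^2\qquad\mbox{and}\qquad\int_0^1\big(\one_{[Y=1]}-\hat\pi(W_t)\big)^2\dd X_t .
\end{equation}
Let $\hat g_n$ be the sign of \eqref{score}. It is computed from linear systems of fixed size and a comparison of ${\rm O}(\ln^2n)$ candidates.

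\begin{theo}\label{adaptive}
Under Assumption~{\rm A}, for all $n\ge2$,
$$c\,n^{-\frac1{2+2Hd}}\le\rho_n\le Cn^{-\frac1{2+2Hd}} .$$
Moreover, let $0<\beta\le r+1$, $M\ge1$ and
$v_n=n^{-\frac1{2+2Hd}}+n^{-\frac\beta{2\beta+d+1}}$. Then
$$c\,v_n\le R_n\big(\mathcal H(\beta,M)\big)\le\sup_{\mathcal P(\mathcal H(\beta,M))}\big(\esp L(\hat g_n)-L^\star\big)\le Cv_n .$$
The positive constants $c,C$ depend only on $(d,D,H,r,A_0,\delta,\beta,M)$.
\end{theo}

Rougher covariates make learning easier, since the dimension enters the first term of $v_n$ only through $Hd$. Roughness is also necessary, because the lower bounds use only $(i)$ and $(ii)$. When $\beta\le(d+1)/(2Hd)$, the rate is the same as with the known baseline~1. This covers Lipschitz log-ratios and the diffusion covariates above, in every dimension. Finally, the boxes that achieve the first term contain on average a bounded number of jumps from the whole sample. The estimate $\hat\lambda_y^{h,b}$ is therefore very noisy, and it becomes accurate only after integration along the new path.

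\section{Proofs}

The letters $c,C$ denote positive constants that may change from line to line, with the dependence allowed in the statement being proved. Conditioning on $(Y,Z)$ and using the It\^o isometry, we have, for $\psi\in\LL^2(\mu)$,
\begin{equation}\label{moments}
\begin{gathered}
\esp\Big[\one_{[Y=y]}\int\psi(W_t)\dd X_t\Big]=p_y\int\psi\lambda_y\,\dd\mu,\\
\esp\Big(\int\psi(W_t)\dd X_t\Big)^2\le(D+D^2)\|\psi\|^2 .
\end{gathered}
\end{equation}
If $u$ is $n$-admissible, the Cauchy--Schwarz inequality, applied in each direction of $\R^m$, gives
\begin{equation}\label{bessel}
\Big|\int\psi u\,\dd\mu\Big|\le\frac{\|\psi\|}{\sqrt n}.
\end{equation}
With $\Delta=q_+-q_-$, every classifier $g$ satisfies $L(g)=\frac12-\frac12\int g\Delta\,\dd\nu$. Hence
\begin{equation}\label{excess}
L(g)-L^\star=\frac12\int\big(|\Delta|-g\Delta\big)\dd\nu ,
\end{equation}
and the integrand is nonnegative.

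\subsection{Proof of Theorem \ref{main}: upper bounds}

We have $|\Delta|=(q_++q_-)\tanh(|f^\star|/2)$, and $|f^\star|\le|\hat f-f^\star|$ wherever the two signs differ. By \eqref{excess}, the expected excess risk of $g_n={\rm sign}(\hat f)$ is at most $\frac12\esp|\hat f-f^\star|(X,Z)$. Now $\esp(\hat a-a)^2\le C/n$, and $\pi$ takes its values in $[D^{-3},1-D^{-3}]$, where the logit is Lipschitz. Using \eqref{moments}, we obtain
\begin{equation}\label{plugin}
\esp L(g_n)-L^\star\le C\Big(\frac1{\sqrt n}+\sum_{y=\pm}\esp\big|\hat\Lambda_y(Z)-K\lambda_y(Z)\big|+\esp\|\hat\pi-\pi\|\Big).
\end{equation}
The weights that define $\hat\Lambda_y$ come from a duality argument.

\begin{lem}\label{duality}
There is $w\in\LL^2(P_Z\otimes\mu)$ such that
$$\sup_{|f|\le1}\esp\Big|Kf(Z)-\int w(Z,\cdot)f\,\dd\mu\Big|+\frac{\esp\|w(Z,\cdot)\|}{\sqrt n}\le\sqrt2\,\rho_n .$$
\end{lem}

\noindent{\sc Proof} -- Write $\mathbb H=\LL^2(P_Z\otimes\mu)$. Let $\mathcal C\subset\R\times\mathbb H$ be the convex hull of the pairs
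$$\big(\esp[s(Z)Kf(Z)],\ s\otimes f\big),\qquad s:\mathcal Z\to[-1,1],\quad f:\mathcal E\to[-1,1].$$
Let $\mathcal B$ be the convex set of all $F'\in\mathbb H$ with $\|F'(z,\cdot)\|\le n^{-1/2}$ for almost every $z$.

Take $(\alpha,F)\in\mathcal C$, a combination of pairs $(s_j,f_j)$ with weights $\omega_j$. The vector functions $\mathbf s=(\sqrt{\omega_j}s_j)_j$ and $\mathbf f=(\sqrt{\omega_j}f_j)_j$ have norm at most 1. With $\Gamma=\int\mathbf f\mathbf f^\top\dd\mu$,
$$\alpha=\esp\langle\mathbf s(Z),K\mathbf f(Z)\rangle\qquad\mbox{and}\qquad\|F(z,\cdot)\|^2=\mathbf s(z)^\top\Gamma\,\mathbf s(z).$$
The function $u=(I+n\Gamma)^{-1/2}\mathbf f$ is $n$-admissible, since $|u|\le1$ and $\int uu^\top\dd\mu=\Gamma(I+n\Gamma)^{-1}$. For any $F'\in\mathcal B$ and almost every $z$,
\begin{align*}
\langle\mathbf s(z),K\mathbf f(z)\rangle&=\langle(I+n\Gamma)^{1/2}\mathbf s(z),Ku(z)\rangle\\
&\le\sqrt{1+n\|F(z,\cdot)\|^2}\ |Ku(z)|\\
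&\le\big(\sqrt2+\sqrt n\,\|(F-F')(z,\cdot)\|\big)|Ku(z)| .
\end{align*}
As $|Ku|\le1$, integration gives $\alpha\le\sqrt2\rho_n+\sqrt n\|F-F'\|_{\mathbb H}$.

The convex set $\mathcal C'=\{(\alpha,F-F'):(\alpha,F)\in\mathcal C,\ F'\in\mathcal B\}$ is therefore disjoint from the open convex set
$$\mathcal O=\{(\alpha,F):\alpha>\sqrt2\rho_n+\sqrt n\|F\|_{\mathbb H}\}.$$
By the Hahn--Banach theorem, some nonzero functional $\ell(\alpha,F)=\tau\alpha-\langle w,F\rangle_{\mathbb H}$ satisfies $\sup_{\mathcal C'}\ell\le\inf_{\mathcal O}\ell$. In particular $\ell$ is bounded below on $\mathcal O$, so $\tau\ge0$. The case $\tau=0$ is excluded, because $\mathcal O$ projects onto all of $\mathbb H$. We may thus take $\tau=1$, and then $\inf_{\mathcal O}\ell\le\sqrt2\rho_n$. Consequently, for all $s$, $f$ and $F'$,
$$\esp\Big[s(Z)\Big(Kf(Z)-\int w(Z,\cdot)f\,\dd\mu\Big)\Big]+\langle w,F'\rangle_{\mathbb H}\le\sqrt2\rho_n .$$
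Taking the supremum over $s$, $f$ and $F'$ proves the lemma. $\square$
\medskip

Define
$$\tilde\Lambda_y(z)=\frac1n\sum_{i=1}^n\one_{[Y_i=y]}\int_0^1w(z,W_{i,t})\,\dd X_{i,t}\qquad\mbox{and}\qquad\hat\Lambda_y=\tilde\Lambda_y/\hat p_y .$$
By \eqref{moments}, for almost every $z$, $\tilde\Lambda_y(z)$ has mean $p_y\int w(z,\cdot)\lambda_y\dd\mu$ and variance at most $C\|w(z,\cdot)\|^2/n$. Lemma~\ref{duality}, with $f=\lambda_y/D$, yields $\esp|\tilde\Lambda_y(Z)-p_yK\lambda_y(Z)|\le C\rho_n$. Moreover,
$$|\hat\Lambda_y-K\lambda_y|\le D|\tilde\Lambda_y-p_yK\lambda_y|+D^2|\hat p_y-p_y| .$$
Since $\rho_n\ge n^{-1/2}$, the first two terms in \eqref{plugin} are at most $C\rho_n$.
\medskip

It remains to estimate $\pi$. For $\Theta_0$, $\pi$ is the constant $\esp[N\one_{[Y=1]}]/\esp N$, and $\esp N\ge1/D$. The estimate $\sum_iN_i\one_{[Y_i=1]}/\max(\sum_iN_i,n/D)$ has mean absolute error at most $C/\sqrt n$. This gives $R_n(\Theta_0)\le C\rho_n$.

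For a general class we may assume $n\ge2$, as $\rho_1=1$. Let $(\vartheta_j)$ be a minimal $\e$-net of $\Theta$, and let $\hat a'$ be the version of $\hat a$ computed on the first half of the sample. Select $\hat\pi$ among the functions $(1+e^{-\hat a'-\vartheta_j})^{-1}$, using the second contrast in \eqref{contrasts} on the other half. Lemma~\ref{selection}, applied conditionally on the first half, gives
$$\esp\|\hat\pi-\pi\|^2\le C\Big(\e^2+\frac{1+\ln\mathcal N(\e,\Theta)}n\Big).$$
We insert this in \eqref{plugin} and optimize over $\e$. $\square$

\subsection{Proof of Theorem \ref{main}: lower bounds}

Below, $\gamma$ is a standard Gaussian vector in $\R^m$. The symbols $\esp_\gamma$ and $\|\cdot\|_p$ denote the expectation and the $\LL^p$ norm with respect to $\gamma$ alone. The next lemma plays for classification the role that the van Trees inequality plays for estimation \citep{GiLe95}.

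\begin{lem}\label{lower}
Let $(p_\pm,\lambda_\pm^\gamma)_{\gamma\in\R^m}$ be a family in $\mathcal P(\Theta)$, with $p_\pm$ fixed and $1/4\le\lambda^\gamma_\pm\le4$. Assume that $\lambda_\pm^\gamma$ is continuously differentiable in $\gamma$, with uniformly bounded gradient, and that
$$n\int\nabla_\gamma\lambda_y^\gamma\,(\nabla_\gamma\lambda_y^\gamma)^\top\dd\mu\preceq\kappa^2I\qquad\mbox{for all }y\mbox{ and }\gamma .$$
Then, for every measurable set $\mathcal A$ of pairs $(x,z)$,
$$R_n(\Theta)\ge\frac12\int_{\mathcal A}\Big(\|\Delta\|_1-|\esp_\gamma\Delta|-2\kappa\|\Delta\|_2\Big)\dd\nu .$$
\end{lem}

\noindent{\sc Proof} -- Fix $g_n$ and $(x,z)$. Let $T(\gamma)$ be the expectation of $g_n(x,z)$ when the sample is drawn with parameter $\gamma$. We may differentiate under the integral sign. Indeed, by \eqref{density}, the likelihood and its gradient are bounded, uniformly in $\gamma$, by an exponential function of the total number of jumps. The score in a unit direction $v$ is
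$$\sum_{i=1}^n\int_0^1\partial_v\ln\lambda^\gamma_{Y_i}(W_{i,t})\big(\dd X_{i,t}-\lambda^\gamma_{Y_i}(W_{i,t})\dd t\big).$$
Its second moment equals $n\sum_yp_y\int(\partial_v\lambda_y^\gamma)^2/\lambda_y^\gamma\,\dd\mu\le4\kappa^2$. Since $|g_n|=1$, it follows that $|\nabla T|\le2\kappa$. By the Gaussian Poincar\'e inequality, $T(\gamma)$ has variance at most $4\kappa^2$. As $|T|\le1$,
$$\esp_\gamma[T\Delta]\le|\esp_\gamma\Delta|+2\kappa\|\Delta\|_2 .$$
To conclude, restrict the integral \eqref{excess} to $\mathcal A$ and average over the sample and over $\gamma$. $\square$
\medskip

We next turn a nearly optimal admissible map into a bounded random function.

\begin{lem}\label{sine}
For an $n$-admissible $u:\mathcal E\to\R^m$, let
$$\phi_\gamma=e^{(|u|^2-1)/2}\sin\langle\gamma,u\rangle\qquad\mbox{and}\qquad S(z)=K\phi_\gamma(z).$$
Then $|\phi_\gamma|\le1$, $\esp_\gamma\phi_\gamma=0$ and $\esp_\gamma[\gamma\phi_\gamma]=e^{-1/2}u$. If $\esp|Ku(Z)|\ge\rho_n/2$, then, for absolute constants $c_0,C_0>0$,
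$$\esp\|S(Z)\|_4\le C_0\rho_n\qquad\mbox{and}\qquad\esp\|S(Z)\|_1\ge c_0\rho_n .$$
\end{lem}

\noindent{\sc Proof} -- The bound $|\phi_\gamma|\le1$ is clear. Taking imaginary parts in \eqref{hermite},
$$\phi_\gamma=e^{-1/2}\sum_{k\ {\rm odd}}\frac{(-1)^{(k-1)/2}}{k!}I_k(u^{\otimes k}),$$
which gives the two expectations. By \eqref{hyper}, the series converges in $\|\cdot\|_4$ uniformly on $\mathcal E$, so $K$ may be applied term by term. Orthogonality and \eqref{hyper} then yield
\begin{equation}\label{twosided}
\|S(z)\|_2\ge e^{-1/2}|Ku(z)|,\qquad\|S(z)\|_4\le\sum_{k\ge1}\frac{3^{k/2}}{\sqrt{k!}}\,|K(u^{\otimes k})(z)| .
\end{equation}

Each $u^{\otimes k}$ is $n$-admissible. Indeed, $|u^{\otimes k}|\le1$. If a tensor $A$ of order $k$ is viewed as an $m^{k-1}\times m$ matrix, then
$$\int\langle A,u^{\otimes k}\rangle^2\dd\mu=\int\langle Au,u^{\otimes(k-1)}\rangle^2\dd\mu\le\int|Au|^2\dd\mu\le\frac{|A|^2}n .$$
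Hence $\esp|K(u^{\otimes k})(Z)|\le\rho_n$ for every $k$, and the first bound follows from \eqref{twosided}. Two applications of H\"older's inequality now give
$$\frac{\rho_n}{2\sqrt e}\le\esp\|S(Z)\|_2\le\big(\esp\|S(Z)\|_1\big)^{1/3}\big(\esp\|S(Z)\|_4\big)^{2/3},$$
and the second bound follows from the first. $\square$
\medskip

Choose an admissible $u$ with $\esp|Ku(Z)|\ge\rho_n/2$. For $0<\e\le1/4$, set
$$p_+=\frac23,\qquad\lambda_-^\gamma=\ln2+\e\phi_\gamma,\qquad\lambda_+^\gamma=2\lambda_-^\gamma .$$
These distributions have $\vartheta=\ln2$. The gradient $\nabla_\gamma\phi_\gamma$ is $u$ times a scalar in $[-1,1]$, so Lemma~\ref{lower} applies with $\kappa=2\e$. Let $\mathcal A$ be the set on which $x$ has no jump. There, $\nu$ reduces to $e^{-1}P_Z$ and
\begin{equation}\label{nojump}
\Delta=\frac e6\big(e^{-2\e S(z)}-e^{-\e S(z)}\big).
\end{equation}
We have $|S|\le1$, and $|e^{-2t}-e^{-t}+t|\le4t^2$ for $|t|\le1/4$. Thus $\Delta'=6\Delta/e$ satisfies $|\Delta'+\e S|\le4\e^2|S|$ and $|\Delta'|\le2\e|S|$. Since $\esp_\gamma S=0$,
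$$\|\Delta'\|_1-|\esp_\gamma\Delta'|-4\e\|\Delta'\|_2\ge\e\|S\|_1-16\e^2\|S\|_4 .$$
Lemmas~\ref{lower} and~\ref{sine} give
$$R_n(\Theta)\ge\frac1{12}\big(c_0\e-16C_0\e^2\big)\rho_n .$$
The choice $\e=\min(1/4,c_0/(32C_0))$ finishes the proof. $\square$

\subsection{Proof of Proposition \ref{compact}}

By Theorem~\ref{main}, we must show that $\rho_n\to0$ if and only if $\mathcal K=\{Kf:|f|\le1\}$ is totally bounded in $\LL^1(P_Z)$. By Lemma~\ref{duality}, $\mathcal K$ lies within distance $\sqrt2\rho_n$ of the image of a bounded set under a Hilbert--Schmidt operator. So $\rho_n\to0$ implies total boundedness.

Conversely, suppose that $\mathcal K$ is totally bounded in $\LL^1(P_Z)$. Its elements are bounded by 1, so it is totally bounded in $\LL^2(P_Z)$. Given $\e>0$, choose an orthogonal projection $\Pi$ onto the span of orthonormal functions $\psi_1,\dots,\psi_J$ such that $I-\Pi$ maps $\mathcal K$ into the ball of radius $\e$. Let $u$ be $n$-admissible. By \eqref{bessel},
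$$\esp|\Pi Ku(Z)|^2=\sum_{j=1}^J\Big|\int(K^*\psi_j)\,u\,\dd\mu\Big|^2\le\frac Jn .$$
The identity $\esp_\gamma[\gamma\phi_\gamma]=e^{-1/2}u$ and Bessel's inequality for the coordinates of $\gamma$ give
$$\esp|(I-\Pi)Ku(Z)|^2\le e\,\esp_\gamma\esp\big((I-\Pi)K\phi_\gamma(Z)\big)^2\le e\,\e^2 .$$
Thus $\rho_n^2\le J/n+e\,\e^2$, and $\rho_n\to0$. $\square$

\subsection{Proof of Theorem \ref{holder}}

The H\"older ball satisfies $\ln\mathcal N(\e,\mathcal H(\beta,M))\le C\e^{-(d+1)/\beta}$ \citep[Theorem~2.7.1]{vaWe96}, and it contains $\ln2$. In view of Theorem~\ref{main}, only the lower bound $cn^{-\beta/(2\beta+d+1)}$ remains to be proved.

Let $b=1/\lceil k_0n^{1/(2\beta+d+1)}\rceil$, with $k_0\ge1$ to be chosen, and divide $\mathcal E$ into cubes $Q$ of side $b$. Fix a nonzero smooth function $\psi$ with values in $[0,1]$ and support in the open unit cube, and let $\psi_Q$ be its rescaled copy on $Q$. Set
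$$\phi_\gamma=\sum_Q\sin(\gamma_Q)\psi_Q,\qquad p_\pm=\frac12,\qquad\lambda_-^\gamma=1,\qquad\lambda_+^\gamma=e^{\e\phi_\gamma},$$
where $\e=c_1b^\beta$. For $c_1\in(0,1]$ small enough, independently of $b$, we have $\e\phi_\gamma\in\mathcal H(\beta,M)$ for all $\gamma$. The supports are disjoint, so Lemma~\ref{lower} applies with $\kappa^2=e^2Dn\e^2b^{d+1}\le e^2D/k_0$.

Let $\mathcal A$ be the set on which $x$ has exactly one jump, at time $t$, say. There, $\nu$ reduces to $e^{-1}\dd t\otimes P_Z$ and, uniformly,
$$2\Delta=\exp\big(\e\phi_\gamma(t,z_t)-K(e^{\e\phi_\gamma}-1)(z)\big)-1=\e\phi_\gamma(t,z_t)-\e K\phi_\gamma(z)+{\rm O}(\e^2).$$
The two linear terms have mean zero in $\gamma$. A path spends time at most $b$ in each cube, so $\|K\phi_\gamma(z)\|_2^2\le\sum_Q(K\psi_Q(z))^2\le b$. Also,
$$\int\|\phi_\gamma\|_1\,\dd\mu\ge D^{-1}\,\esp_\gamma|\sin\gamma_1|\int\psi=:c_2>0 .$$
Lemma~\ref{lower} therefore gives
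$$R_n\big(\mathcal H(\beta,M)\big)\ge\frac\e{4e}\big(c_2-\sqrt b-C\e-C\kappa\big).$$
For a large enough constant $k_0$, the bracket is at least $c_2/2$ for all $n$. $\square$

\subsection{Proof of Proposition \ref{cube}}

Write $k=k_n$. For $J\subset\{1,\dots,d\}$, let $\chi_J$ be the product of the coordinates in $J$. Then $\esp[\chi_J(Z_t)\chi_{J'}(Z_s)]=\one_{[J=J']}e^{-|J||t-s|}$. Expanding an admissible function as $u=\sum_Ju_J(t)\chi_J$, we get
$$\esp|Ku(Z)|^2=\sum_J\int_0^1\!\!\int_0^1e^{-|J||t-s|}\langle u_J(t),u_J(s)\rangle\,\dd t\,\dd s .$$
For $|J|\ge k$, the kernel $e^{-|J||t-s|}$ has operator norm at most $2/k$. These terms contribute at most $(2/k)\int|u|^2\dd\mu\le2/k$. For any $J$, the kernel is positive semidefinite with trace 1. Expanding it in eigenfunctions and using \eqref{bessel} shows that the term of index $J$ is at most $1/n$. Hence, if $k\ge2$,
$$\rho_n^2\le\frac{V_{k-1}}n+\frac2k\le\frac1{k-1}+\frac2k\le\frac4k .$$
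For $k=1$ the upper bound is trivial.

For the lower bound, divide $[0,1]$ into $k$ equal intervals $T_j$. Let $u$ have the coordinates $V_k^{-1/2}\one_{T_j}(t)\chi_J$, for $j\le k$ and $|J|\le k$. Then $|u|=1$ and $\int uu^\top\dd\mu=I/(kV_k)$, so $u$ is admissible. Moreover, $|Ku|^2\le1/k$ everywhere and $\esp|Ku(Z)|^2\ge1/(ek)$. Thus $\rho_n\ge\sqrt k\,\esp|Ku(Z)|^2\ge1/(e\sqrt k)$. $\square$

\subsection{Proof of Proposition \ref{unknown}}

Let $\chi$ give the sign $+1$ to half of the states $\{1,\dots,2J\}$ and $-1$ to the other half, with $\chi=0$ elsewhere. To generate $Z$, draw a fair sign $\sigma$. Then, on each of $n$ equal time intervals, let $Z$ take an independent uniform value in $\{\chi=\sigma\}$.

Let $u$ be admissible. Given $\sigma$, $Ku(Z)$ is a sum of $n$ independent vectors of norm at most $1/n$, so its conditional variance is at most $1/n$. Its conditional mean is $\int2\cdot\one_{[\chi=\sigma]}u\,\dd\mu$, which has norm at most $\sqrt{2/n}$ by \eqref{bessel}. Hence $\rho_n\le3/\sqrt n$.

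Take $p_+=2/3$, $\lambda_-=\ln2+\chi/4$ and $\lambda_+=2\lambda_-$. On a trajectory with no jump, $\Delta$ is given by \eqref{nojump} with $\sigma/4$ in place of $\e S$. It has sign $-\sigma$ and is bounded away from zero.

Now draw $\chi$ uniformly at random, and condition on the signs of the $n$ training paths and of the new path. The array of the $n(n+1)$ visited states has a law that is invariant under permutations of $\{1,\dots,2J\}$. Its entries are distinct with probability tending to 1 as $J\to\infty$. So its total variation distance to the uniform law on arrays with distinct entries tends to 0. The training labels and jump times are conditionally independent of this array, and their law depends only on the training signs. Therefore the decision of $g_n$ at the new path $Z$, with no jump, differs from $-\sigma$ with probability tending to $1/2$. By \eqref{excess}, for large $J$ the excess risk averaged over $\chi$ exceeds an absolute positive constant. The same then holds for some $\chi$. $\square$

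\subsection{Proof of Theorem \ref{adaptive}}

The proof rests on two lemmas. In both, $v=hb^d$ is the volume of a box, so that $|\varphi_Q|^2\le C/v$. Let $N_Q=\int\one_Q(W_t)\dd X_t$. Given $(Y,Z)$, this is a Poisson variable with mean at most $DK\one_Q(Z)$, and $K\one_Q\le h$. Hence, for $p=2,4$,
\begin{equation}\label{box}
\esp N_Q^p\le Cv\qquad\mbox{and}\qquad\esp\big(K\one_Q(Z)\big)^p\le Cvh^{p-1}.
\end{equation}

\begin{lem}\label{baseline}
Under Assumption~{\rm A}, if $b\le h^H$ and $n'hb^d\ge1$, then
$$\esp\big(K\hat\lambda_y^{h,b}(Z)-K\lambda_y(Z)\big)^2\le Ch .$$
\end{lem}

\noindent{\sc Proof} -- Let $\lambda^\circ=\sum_Q\theta_Q^\top\varphi_Q$ be the projection of $\lambda_y$ in $\LL^2(\mu)$ onto the piecewise polynomials. By $(i)$, $|\theta_Q|^2\le Cv$. So $\lambda^\circ$ and $\eta=\lambda_y-\lambda^\circ$ are bounded by $C$.
\medskip

\emph{Bias.} We have $\esp(K\eta(Z))^2=2\iint_{t<s}\esp[\eta(W_t)\eta(W_s)]\dd t\,\dd s$. Fix a time interval $[t_0,t_0+h]$ of the partition and $s\ge t_0+2h$. On each box over this interval, apply $(iii)$ to a multiple of $\eta(s,\cdot)$. The polynomial contributes nothing, because $\int_Q\eta P\,\dd\mu=0$. Summing over these boxes,
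$$\Big|\int_{t_0}^{t_0+h}\esp[\eta(W_t)\eta(W_s)]\,\dd t\Big|\le Ch\Big(\frac h{s-t_0}\Big)^{1+\delta}.$$
The integral of this bound over $s\ge t_0+2h$ is at most $Ch^2$. The pairs with $t<s<t_0+2h$ also contribute at most $Ch^2$. There are $1/h$ intervals, so
\begin{equation}\label{bias}
\esp\big(K\eta(Z)\big)^2\le Ch .
\end{equation}

\emph{Linearization.} Write $\hat\lambda_y^{h,b}=\sum_Q\hat\theta_Q^\top\varphi_Q$, and let $\hat G_Q$ be the empirical matrix in its definition. Its mean is $G_Q=p_y\int\varphi_Q\varphi_Q^\top\dd\mu\succeq I/D^2$. The vector
$$\zeta_Q=P'\Big[\one_{[Y=y]}\int\varphi_Q(W_t)\big(\dd X_t-\lambda^\circ(W_t)\dd t\big)\Big]$$
is centered. Define $\xi_Q$ by $\hat\theta_Q-\theta_Q=G_Q^{-1}\zeta_Q+\xi_Q$. If $\hat G_Q\succeq I/(2D^2)$, then $\xi_Q=(\hat G_Q^{-1}-G_Q^{-1})\zeta_Q$. Otherwise $\hat\theta_Q=0$ and $|\hat G_Q-G_Q|\ge1/(2D^2)$. In both cases,
$$|\xi_Q|\le C|\hat G_Q-G_Q|\big(|\zeta_Q|+\sqrt v\big).$$
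The centered average of $n'$ independent copies of a variable $U$ has fourth moment at most $C((\esp U^2)^2/n'^2+\esp U^4/n'^3)$. By \eqref{box} and $n'v\ge1$,
\begin{align*}
\esp|\zeta_Q|^4&\le C\Big(\frac1{n'^2}+\frac1{n'^3v}\Big)\le Cv^2,\\
\esp|\hat G_Q-G_Q|^4&\le C\Big(\frac{h^2}{(n'v)^2}+\frac{h^3}{(n'v)^3}\Big)\le Ch^2 .
\end{align*}
Thus $\esp|\xi_Q|^2\le Chv$. There are $1/v$ boxes and $K$ is a contraction, so
\begin{equation}\label{remainder}
\esp\Big(\sum_Q\xi_Q^\top K\varphi_Q(Z)\Big)^2\le D\sum_Q\esp|\xi_Q|^2\le Ch .
\end{equation}

\emph{Variance.} Fix a path $z$, and let $w_z=\sum_Q(G_Q^{-1}K\varphi_Q(z))^\top\varphi_Q$. Then
$$\sum_Q(G_Q^{-1}\zeta_Q)^\top K\varphi_Q(z)=P'\Big[\one_{[Y=y]}\int w_z(W_t)\big(\dd X_t-\lambda^\circ(W_t)\dd t\big)\Big].$$
This variable is centered. By \eqref{moments}, its variance is at most
$$\frac{C\|w_z\|^2}{n'}\le\frac C{n'v}\sum_Q\big(K\one_Q(z)\big)^2\le\frac{Ch}{n'v}\le Ch .$$
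Together with \eqref{bias} and \eqref{remainder}, this proves the lemma. $\square$

\begin{lem}\label{ratio}
Under $(i)$, if $\vartheta\in\mathcal H(\beta,M)$ and $\beta\le r+1$, then
$$\esp\|\hat\pi^b-\pi\|^2\le C\Big(b^{2\beta}+\frac1{n'b^{d+1}}\Big).$$
\end{lem}

\noindent{\sc Proof} -- The function $\pi$ belongs to $\mathcal H(\beta,C)$. On each cube $Q$ it is thus within $Cb^\beta$ of a Taylor polynomial $\pi_Q=\theta_Q^\top\varphi_Q$, and $|\theta_Q|^2\le Cv$. Let $\hat\theta_Q$ and $\hat G_Q$ now denote the coefficient vector and the empirical matrix of $\hat\pi^b$. We have $\esp\hat G_Q=\int\varphi_Q\varphi_Q^\top\bar\lambda\,\dd\mu\succeq I/D^2$. By \eqref{box} and Chebyshev's inequality, $\prob(\hat G_Q^\dagger=0)\le C/(n'v)$. Outside this event, $\hat\theta_Q-\theta_Q=\hat G_Q^{-1}\zeta_Q$, where
$$\zeta_Q=P'\Big[\int\varphi_Q(W_t)\big(\one_{[Y=1]}-\pi_Q(W_t)\big)\dd X_t\Big].$$
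By \eqref{moments}, $\zeta_Q$ has mean $\int\varphi_Q(\pi-\pi_Q)\bar\lambda\,\dd\mu$ and variance at most $C/n'$. Hence $\esp|\hat\theta_Q-\theta_Q|^2\le C(vb^{2\beta}+1/n')$. We conclude by summing over the $b^{-d-1}$ cubes. $\square$
\medskip

\noindent{\sc Proof of Theorem \ref{adaptive}} -- For the upper bounds we may assume $n'\ge2^d$, by enlarging $C$. Let $h$ be the smallest power of $1/2$ with $n'h^{1+Hd}\ge2^d$, and $b$ the largest one with $b\le h^H$. This pair is among the candidates and satisfies the conditions of Lemma~\ref{baseline}. Moreover, $h\le Cn^{-1/(1+Hd)}$. In Lemma~\ref{ratio}, take $b$ of order $n^{-1/(2\beta+d+1)}$. Truncation does not increase the errors, and there are at most $(1+\log_2n)^2$ candidates. Lemma~\ref{selection}, applied conditionally on the first half, gives
$$\esp\big(\hat\Lambda_y(Z)-K\lambda_y(Z)\big)^2\le Cn^{-\frac1{1+Hd}}\qquad\mbox{and}\qquad\esp\|\hat\pi-\pi\|^2\le Cn^{-\frac{2\beta}{2\beta+d+1}} .$$
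By \eqref{plugin}, the expected excess risk of $\hat g_n$ is at most $Cv_n$. Using the same $\hat\Lambda_y$ with the constant estimate of $\pi$ from Section~3.1, we also get $R_n(\Theta_0)\le Cn^{-1/(2+2Hd)}$. Theorem~\ref{main} turns this into the upper bound on $\rho_n$.
\medskip

For the lower bound on $\rho_n$, let $k=\lceil(Dn)^{1/(1+Hd)}\rceil$, $h=1/k$ and $b=1/\lceil k^H\rceil$, so that $b\ge h^H/2$. The corresponding boxes satisfy $\mu(Q)\le Dhb^d\le1/n$. Let $\Sigma=\sum_Q(K\one_Q(Z))^2$. Then $\Sigma\le h$ and
$$\esp\Sigma=\int_0^1\!\!\int_0^1\prob(W_t\mbox{ and }W_s\mbox{ lie in the same box})\,\dd t\,\dd s .$$
Take $t,s$ in the same time interval, with $|t-s|\le\tau h$ and $0<\tau<1$. By $(i)$, $Z_t$ lies within $\tau^{H/2}b$ of the boundary of its cube with probability at most $2dD\tau^{H/2}$. By $(ii)$, ${\rm dist}(Z_t,Z_s)\ge\tau^{H/2}b$ with probability at most $2A_0\tau^{H/2}$. For a small constant $\tau$, the two points thus share a box with probability at least $1/2$. These pairs $(t,s)$ have measure at least $\tau h$. By \eqref{partition},
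$$\rho_n\ge\esp\sqrt\Sigma\ge\frac{\esp\Sigma}{\sqrt h}\ge\frac\tau2\sqrt h\ge c\,n^{-\frac1{2+2Hd}} .$$
The lower bound on $R_n(\mathcal H(\beta,M))$ now follows from Theorem~\ref{holder}. $\square$

\appendix
\section{Appendix}
\subsection{Gaussian inequalities}

Let $\gamma$ be a standard Gaussian vector in $\R^m$. The Poincar\'e inequality states that ${\rm Var}\,T(\gamma)\le\esp_\gamma|\nabla T|^2$ for every Lipschitz function $T$.

For a symmetric tensor $A$ of order $k$, let $I_k(A)$ be the associated element of the $k$-th Wiener chaos. The map $I_k$ is linear, $I_1(u)=\langle\gamma,u\rangle$, and chaoses of different orders are orthogonal. For $u\in\R^m$,
\begin{equation}\label{hermite}
\exp\big({\rm i}\langle\gamma,u\rangle+|u|^2/2\big)=\sum_{k\ge0}\frac{{\rm i}^k}{k!}I_k(u^{\otimes k}).
\end{equation}
The isometry and hypercontractivity properties read
\begin{equation}\label{hyper}
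\|I_k(A)\|_2=\sqrt{k!}\,|A|\qquad\mbox{and}\qquad\|I_k(A)\|_4\le3^{k/2}\|I_k(A)\|_2 .
\end{equation}
See Chapters 3 to 5 of \citet{Ja97}.

\subsection{A selection lemma}

We use a standard hold-out argument \citep[see, e.g.,][]{Ma07}. A proof is included because our contrasts are unbounded.

\begin{lem}\label{selection}
Consider $J$ fixed candidates, either $\Lambda_j:\mathcal Z\to[0,D]$ with losses $\ell_j=\esp(\Lambda_j(Z)-K\lambda_y(Z))^2$, or $\pi_j:\mathcal E\to[0,1]$ with losses $\ell_j=\|\pi_j-\pi\|^2$. Let $\hat\jmath$ minimize the average of the corresponding contrast \eqref{contrasts} over $m$ independent observations. Then, with $C$ depending only on $D$,
$$\esp\,\ell_{\hat\jmath}\le C\Big(\min_j\ell_j+\frac{\ln J}m\Big).$$
\end{lem}

\noindent{\sc Proof} -- Let $U_j$ be the contrast of candidate $j$ minus that of the target, and let $e_j=\esp U_j$. In the first case $e_j=p_y\ell_j$, and in the second $e_j=\int(\pi_j-\pi)^2\bar\lambda\,\dd\mu$. So $\ell_j/D\le e_j\le D\ell_j$.

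We claim that $\esp[U_j^2e^{|U_j|}]\le C_1e_j$. Given $(Y,Z)$, $N$ is Poisson with mean at most $D$, so each of its exponential moments is bounded. In the first case the claim follows from $|U_j|\le2(N+D)|\Lambda_j-K\lambda_y|(Z)$. In the second case, $|U_j|\le N$ and $U_j^2\le4N\int(\pi_j-\pi)^2(W_t)\dd X_t$. Given $(Y,Z,N)$, the unordered jump times are independent with density at most $D^2$, and the claim follows again.

For $s=\min(1,1/C_1)$, we deduce that
$$\esp e^{-sU_j}\le1-se_j+s^2C_1e_j/2\le e^{-se_j/2}.$$
If $\bar U_j$ is the empirical mean, then $\esp\exp(sm(e_j/2-\bar U_j))\le1$. By Jensen's inequality, $\esp\max_j(e_j/2-\bar U_j)\le\ln J/(sm)$. Since $\esp\bar U_{\hat\jmath}\le\min_je_j$, the result follows. $\square$

\subsection{Processes satisfying Assumption A}\label{examples}

\emph{Reflected fractional Brownian motion.} Let $B^H$ have $d$ independent fractional Brownian coordinates of index $H\in(0,1]$, where $B^1_t=t\gamma$. Let $U$ be uniform on $[0,2]^d$ and independent of $B^H$. Set $Z_t=F(U+B^H_t)$, where $F$ replaces each coordinate by its distance to $2\mathbb Z$.

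Modulo 2, $U+B_t^H$ is uniform and independent of $B^H$. This gives $(i)$, and $(ii)$ holds because $F$ is Lipschitz. Let
$$T(t,z)=\esp_\gamma f\big(F(z+(s-t)^H\gamma)\big).$$
This function is even and 2-periodic in each coordinate of $z$, so $\esp[f(Z_s)\,|\,Z_t]=T(t,Z_t)$. Differentiating the Gaussian kernel gives $|\partial_t^j\partial_z^\alpha T|\le C(s-t)^{-j-H|\alpha|}$, where $|\alpha|$ is the order of the multi-index. On the box in $(iii)$ we have $s-t\ge(s-t_0)/2$. The Taylor polynomial of degree $r$ therefore has error at most
$$C\sum_{j+|\alpha|=r+1}\Big(\frac h{s-t_0}\Big)^{j+H|\alpha|}\le C\Big(\frac h{s-t_0}\Big)^{(r+1)H}.$$
This is $(iii)$ when $(r+1)H>1$.
\medskip

\noindent\emph{Diffusions.} Let $Z$ be the reduction modulo 1 of a diffusion in $\R^d$. Assume that its drift and diffusion matrix are H\"older continuous in $(t,z)$ and $\mathbb Z^d$-periodic in $z$, that the diffusion matrix is uniformly elliptic, and that $Z_0$ has a density bounded above and away from zero.

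The transition density has two-sided Gaussian bounds \citep[see, e.g.,][]{MPZ21}, which give $(i)$ for $D$ large enough. The coefficients are bounded, so $(ii)$ holds with $H=1/2$. The function $T(t,z)=\esp[f(Z_s)\,|\,Z_t=z]$ is bounded by 1 and solves the backward Kolmogorov equation for $t<s$. By the interior Schauder estimates \citep[Chapters 3 and 4]{Fr64}, for some $\delta\in(0,1/2)$ its parabolic H\"older seminorm of order $2+2\delta$ on $\{t_0\le t\le(t_0+s)/2\}$ is at most $C(s-t_0)^{-1-\delta}$. The parabolic Taylor polynomial of order two then gives $(iii)$ for any $r\ge2$.

\begin{thebibliography}{99}

\bibitem[Biau et~al.(2015)]{BCP15}
G.~Biau, B.~Cadre and Q.~Paris. Cox process functional learning. \emph{Statistical Inference for Stochastic Processes}, 18:257--277, 2015. arXiv:1410.4029.

\bibitem[Castellana and Leadbetter(1986)]{CaLe86}
J.V.~Castellana and M.R.~Leadbetter. On smoothed probability density estimation for stationary processes. \emph{Stochastic Processes and their Applications}, 21:179--193, 1986.

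\bibitem[Catellier and Gubinelli(2016)]{CaGu16}
R.~Catellier and M.~Gubinelli. Averaging along irregular curves and regularisation of ODEs. \emph{Stochastic Processes and their Applications}, 126:2323--2366, 2016.

\bibitem[Cholaquidis et~al.(2017)]{CFLM17}
A.~Cholaquidis, L.~Forzani, P.~Llop and L.~Moreno. On the classification problem for Poisson point processes. \emph{Journal of Multivariate Analysis}, 153:1--15, 2017.

\bibitem[Comte et~al.(2011)]{CGG11}
F.~Comte, S.~Ga\"{\i}ffas and A.~Guilloux. Adaptive estimation of the conditional intensity of marker-dependent counting processes. \emph{Annales de l'Institut Henri Poincar\'e (B)}, 47:1171--1196, 2011.

\bibitem[Davie(2007)]{Da07}
A.M.~Davie. Uniqueness of solutions of stochastic differential equations. \emph{International Mathematics Research Notices}, rnm124, 2007.

\bibitem[Diggle and Rowlingson(1994)]{DiRo94}
P.J.~Diggle and B.S.~Rowlingson. A conditional approach to point process modelling of elevated risk. \emph{Journal of the Royal Statistical Society A}, 157:433--440, 1994.

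\bibitem[Dolmeta and Giordano(2025)]{DoGi25}
P.~Dolmeta and M.~Giordano. A nonparametric Bayesian analysis of independent and identically distributed observations of covariate-driven Poisson processes. arXiv:2509.02299, 2025.

\bibitem[Donoho et~al.(1990)]{DLM90}
D.L.~Donoho, R.C.~Liu and B.~MacGibbon. Minimax risk over hyperrectangles, and implications. \emph{The Annals of Statistics}, 18:1416--1437, 1990.

\bibitem[Ella-Mintsa(2025)]{El25}
E.M.~Ella-Mintsa. Minimax convergence rates of a binary classification procedure for time-homogeneous SDE paths. arXiv:2501.15926, 2025.

\bibitem[Friedman(1964)]{Fr64}
A.~Friedman. \emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall, 1964.

\bibitem[Gadat et~al.(2020)]{GGM20}
S.~Gadat, S.~Gerchinovitz and C.~Marteau. Optimal functional supervised classification with separation condition. \emph{Bernoulli}, 26:1797--1831, 2020.

\bibitem[Gill and Levit(1995)]{GiLe95}
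R.D.~Gill and B.Y.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.

\bibitem[Golse et~al.(1988)]{GLPS88}
F.~Golse, P.-L.~Lions, B.~Perthame and R.~Sentis. Regularity of the moments of the solution of a transport equation. \emph{Journal of Functional Analysis}, 76:110--125, 1988.

\bibitem[Janson(1997)]{Ja97}
S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem[Juditsky and Nemirovski(2018)]{JuNe18}
A.~Juditsky and A.~Nemirovski. Near-optimality of linear recovery from indirect observations. \emph{Mathematical Statistics and Learning}, 1:171--225, 2018.

\bibitem[Klivans et~al.(2004)]{KOS04}
A.R.~Klivans, R.~O'Donnell and R.A.~Servedio. Learning intersections and thresholds of halfspaces. \emph{Journal of Computer and System Sciences}, 68:808--840, 2004.

\bibitem[Krivine(1979)]{Kr79}
J.-L.~Krivine. Constantes de Grothendieck et fonctions de type positif sur les sph\`eres. \emph{Advances in Mathematics}, 31:16--30, 1979.

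\bibitem[Massart(2007)]{Ma07}
P.~Massart. \emph{Concentration Inequalities and Model Selection}. Springer, 2007.

\bibitem[Meister(2016)]{Me16}
A.~Meister. Optimal classification and nonparametric regression for functional data. \emph{Bernoulli}, 22:1729--1744, 2016.

\bibitem[Meng and Rei{\ss}(2026)]{MeRe26}
S.~Meng and M.~Rei{\ss}. Fast rates for the classification of Ornstein--Uhlenbeck paths. arXiv:2610.39726, 2026.

\bibitem[Menozzi et~al.(2021)]{MPZ21}
S.~Menozzi, A.~Pesce and X.~Zhang. Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. \emph{Journal of Differential Equations}, 272:330--369, 2021.

\bibitem[Pawlak et~al.(2023)]{PPR23}
M.~Pawlak, M.~Pabian and D.~Rzepka. Bayes risk consistency of nonparametric classification rules for spike trains data. arXiv:2308.04796, 2023.

\bibitem[van~der Vaart and Wellner(1996)]{vaWe96}
A.W.~van~der Vaart and J.A.~Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

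\bibitem[Yang(1999)]{Ya99}
Y.~Yang. Minimax nonparametric classification. Part I: Rates of convergence. \emph{IEEE Transactions on Information Theory}, 45:2271--2284, 1999.

\bibitem[Yara and Terada(2026)]{YaTe26}
A.~Yara and Y.~Terada. Nonparametric intensity estimation for covariate-driven Poisson processes using deep learning. arXiv:2611.03552, 2026.

\end{thebibliography}
\end{document}
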